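# The Kronecker Rank of the Newton Tensor in Nonlinear Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** The nonsmooth Newton's method for nonlinear semidefinite programming uses the 4-tensor that differentiates the projection onto the semidefinite cone. We ask how many symmetric Kronecker products are needed to approximate this tensor within $\varepsilon$ in operator norm. In the worst case over matrices of all orders with condition number at most $\kappa$, the number is asymptotic to $\pi^{-2}\log\kappa\cdot\log\big(1/(\varepsilon\sqrt{\log\kappa})\big)$ as $\kappa\to\infty$ and $\varepsilon^2\log\kappa\to0$. For fixed $\varepsilon\le 1/4$ it lies between constant multiples of $(\log\log\kappa)^2$ and $(\log\log\kappa)^3$. For matrices of order $n$ with arbitrary spectrum, $O(\varepsilon^{-2}\log^3n)$ products suffice for every element of the Clarke Jacobian. If the data have Lipschitz second derivatives and the B-subdifferential at the solution is nonsingular, sufficiently accurate approximations preserve the local convergence of the method.

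**Key words** nonlinear semidefinite programming, nonsmooth Newton-type method, 4-tensor, Kronecker rank, Zolotarev number

---

The subject of this paper is the Newton system of the problem

$$\min_{X\in S^n} f(X)\quad\text{s.t.}\quad g(X)=0,\ X\succeq0, \tag{1}$$

where $S^n$ is the space of real symmetric $n\times n$ matrices, $f:S^n\to\mathbf R$ and $g:S^n\to\mathbf R^m$. Let $\Pi$ be the projection onto the positive semidefinite cone. With $Y=(X,\lambda,S)$, the KKT conditions read

$$\Theta(Y)=\begin{pmatrix}Df(X)+\sum_{r=1}^m\lambda_rDg_r(X)-S\\ g(X)\\ \Pi(X-S)-X\end{pmatrix}=0. \tag{2}$$

Li and Sun [1] solve (2) by a nonsmooth Newton's method. They write the generalized derivative of $\Pi$ as a 4-tensor, following Malick and Sendov [2], and assemble it entry by entry. In an interior point method with Nesterov–Todd scaling, the corresponding operator is a single symmetric Kronecker product [3]. It is therefore natural to ask how many such products make up the Newton tensor. An entry of a sum of $R$ products costs $O(R)$ operations once the factors are known, against $O(n^2)$ from the spectral formula. Later work treats the choice [4] and the evaluation [5] of this tensor, but we have not seen its Kronecker rank studied.

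A classical argument gives a first bound. The tensor is governed by the kernel $x/(x+y)$, and Cauchy kernels have short separable approximations [6–8]. At a matrix with condition number $\kappa$, Zolotarev's rational functions give accuracy $\varepsilon$ with about $\pi^{-2}\log(4\kappa)\log(4/\varepsilon)$ products. This bound deteriorates near a solution without strict complementarity, where $\kappa\to\infty$.

We show that the classical bound is not optimal. Theorem 1 locates a transition at $\varepsilon^2\log\kappa=1$ for the worst case over all orders $n$. Below the transition it gives the order of growth, and the leading constant as $\kappa\to\infty$ and $\varepsilon^2\log\kappa\to0$. Above it, the dependence on $\kappa$ is only doubly logarithmic, and our bounds differ by a factor $\log(2+\varepsilon^2\log\kappa)$. The lower bounds allow arbitrary Kronecker factors, which need not be symmetric or commute. Theorem 2 gives a bound independent of the spectrum for the whole Clarke Jacobian, and Theorem 3 applies the results to (2).

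The closest work on the low-accuracy range concerns the triangular 0–1 matrix of order $p$. Its entrywise approximate rank at fixed accuracy lies between multiples of $\log^2p$ and $\log^3p$; see Alon, Lee, Shraibman and Vempala [9] and Kashin, Malykhin and Ryutin [10]. Lemmas 2 and 3 adapt the methods of that literature, and we inherit its gap. The binary decomposition and the Hilbert matrix used below are standard tools for triangular truncation [11].

We write $\langle A,B\rangle=\mathrm{Tr}(A^{\mathrm T}B)$, and $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and spectral norms. A tensor is regarded as a linear map on $S^n$, and $\|T\|$ is its norm induced by $\|\cdot\|_F$. Eigenvalues $\lambda_i(\cdot)$ and singular values $s_i(\cdot)$ are in non-increasing order, and $J$ is the all-ones matrix. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line.

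## 1 Kronecker Form of the Nonsmooth Newton's Method

The map $\Pi$ is differentiable exactly at the nonsingular matrices. If $Q=U\,\mathrm{Diag}(q)\,U^{\mathrm T}$ is nonsingular and $U$ is orthogonal, then [2]

$$D\Pi(Q)(H)=U\big(W\circ(U^{\mathrm T}HU)\big)U^{\mathrm T},\qquad W_{ij}=W_{ji}=\begin{cases}1,&q_i,q_j>0,\\ q_i/(q_i-q_j),&q_i>0>q_j,\\ 0,&q_i,q_j<0.\end{cases} \tag{3}$$

We call $W$ the multiplier. A map of this form with any symmetric multiplier has norm $\max_{i,j}|W_{ij}|$. The B-subdifferential $\partial_B\Pi(Q)$ consists of the limits of $D\Pi(Q')$ as $Q'\to Q$, and the Clarke Jacobian $\partial_C\Pi(Q)$ is its convex hull.

For $A,B\in\mathbf R^{n\times n}$, the symmetric Kronecker product is

$$(A\otimes_SB)(H)=\tfrac12\big(AHB^{\mathrm T}+BHA^{\mathrm T}\big),\qquad H\in S^n.$$

**Definition 1** The Kronecker rank $\mathrm{kr}_\varepsilon(T)$ is the least $R$ for which there are real matrices $A_r,B_r$ with $\big\|T-\sum_{r=1}^RA_r\otimes_SB_r\big\|\le\varepsilon$. For $\kappa>1$, let

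$$K(\kappa,\varepsilon)=\sup\big\{\mathrm{kr}_\varepsilon(D\Pi(Q)):\ n\ge1,\ Q\in S^n\text{ nonsingular},\ \|Q\|_2\|Q^{-1}\|_2\le\kappa\big\}.$$

Clearly $K$ is non-decreasing in $\kappa$, and $K\ge1$ for $\varepsilon<1$. We compare it with a scalar quantity. Let $\rho(\kappa,\varepsilon)$ be the least $R$ for which there are real functions $a_r,b_r$ with

$$\Big|\frac{x}{x+y}-\sum_{r=1}^Ra_r(x)b_r(y)\Big|\le\varepsilon\qquad\text{for all }x,y\in[1,\kappa].$$

**Proposition 1** $K(\kappa,\varepsilon)\le\rho(\kappa,\varepsilon)+1$.

**Proof** Since (3) is unchanged by positive scaling of $Q$, we may assume $1\le|q_i|\le\kappa$. Let $P$ be the orthogonal projector onto the positive eigenspace of $Q$. Define $A_r,B_r$ with the same eigenvectors as $Q$, as follows. The eigenvalue of $A_r$ is $a_r(q_i)$ if $q_i>0$ and zero otherwise. The eigenvalue of $B_r$ is $b_r(-q_i)$ if $q_i<0$ and zero otherwise. Then $P\otimes_SP+\sum_r(2A_r)\otimes_SB_r$ has a multiplier within $\varepsilon$ of $W$ in every entry. ∎

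The converse is less immediate. Non-diagonal factors contribute entrywise products to the multiplier, and these may have large rank. We remove them by using multiple eigenvalues.

For $\Gamma\in\mathbf R^{p\times p}$ and an orthogonal decomposition $\mathbf R^n=E_1\oplus\dots\oplus E_{2p}$, define the tensor $T_\Gamma$ by

$$T_\Gamma(zw^{\mathrm T}+wz^{\mathrm T})=W_{ij}(zw^{\mathrm T}+wz^{\mathrm T})\quad(z\in E_i,\ w\in E_j),\qquad W=\begin{pmatrix}J&\Gamma\\ \Gamma^{\mathrm T}&0\end{pmatrix}.$$

If $Q$ has eigenvalue $x_i>0$ on $E_i$ and $-y_j<0$ on $E_{p+j}$ for $1\le i,j\le p$, then

$$D\Pi(Q)=T_\Gamma,\qquad \Gamma_{ij}=\frac{x_i}{x_i+y_j}. \tag{4}$$

**Proposition 2** Let $R\ge1$, let $\dim E_i\ge4pR$ for all $i$, and suppose that $\mathrm{kr}_\varepsilon(T_\Gamma)\le R$. Then:

(a) some matrix of rank at most $2R$ is within $\varepsilon$ of $\Gamma$ in every entry;

(b) $\sum_{i>R}s_i(\Gamma)^2\le4p^2\varepsilon^2$.

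**Proof** Let $\tilde T=\sum_{r=1}^RA_r\otimes_SB_r$ satisfy $\|T_\Gamma-\tilde T\|\le\varepsilon$. Choose unit vectors $z_i\in E_i$ one after another so that

$$z_i^{\mathrm T}A_rz_j=z_j^{\mathrm T}A_rz_i=0\qquad\text{for all }j<i\text{ and all }r.$$

This is possible because each choice is subject to at most $2R(2p-1)<4pR$ linear conditions.

Put $H_{ii}=z_iz_i^{\mathrm T}$ and $H_{ij}=(z_iz_j^{\mathrm T}+z_jz_i^{\mathrm T})/\sqrt2$ for $i\ne j$. These matrices have unit Frobenius norm, and $\langle H_{ij},T_\Gamma H_{ij}\rangle=W_{ij}$. Let $a_r,b_r\in\mathbf R^{2p}$ have entries $z_i^{\mathrm T}A_rz_i$ and $z_i^{\mathrm T}B_rz_i$. Expanding $\langle H,(A\otimes_SB)H\rangle=\mathrm{Tr}(HAHB^{\mathrm T})$ and using the choice of the $z_i$, we obtain

$$\langle H_{ij},\tilde TH_{ij}\rangle=\tilde W_{ij},\qquad \tilde W=\frac12\sum_{r=1}^R\big(a_rb_r^{\mathrm T}+b_ra_r^{\mathrm T}\big).$$

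Hence all entries of $W-\tilde W$ have modulus at most $\varepsilon$. The upper right block of $\tilde W$ proves (a).

The quadratic form of $N=\tilde W-\mathrm{Diag}(J,0)$ is non-positive on the orthogonal complement of $a_1,\dots,a_R$. So $N$ has at most $R$ positive eigenvalues. Moreover,

$$N+(W-\tilde W)=\begin{pmatrix}0&\Gamma\\ \Gamma^{\mathrm T}&0\end{pmatrix},$$

and this matrix has eigenvalues $\pm s_i(\Gamma)$. Weyl's inequality gives $s_{R+j}(\Gamma)\le\lambda_j(W-\tilde W)$ for $1\le j\le p-R$. Squaring, summing, and using $\|W-\tilde W\|_F\le2p\varepsilon$ proves (b). ∎

We now insert the approximation into the method of [1]. For a tensor $T$, let $\Phi(Y,T)$ be the linear map obtained by differentiating the first two rows of (2) and taking $T(\Delta X-\Delta S)-\Delta X$ as the third row. Triples $Y$ carry the Euclidean norm.

**Algorithm 1** Nonsmooth Newton's Method in Kronecker Form

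(S.0) Choose $Y^0$ and set $k:=0$.

(S.1) Put $\theta_k=\|\Theta(Y^k)\|$. If $\theta_k=0$, stop.

(S.2) Obtain $\hat Q^k$ from $Q^k=X^k-S^k$ by replacing each eigenvalue of modulus less than $\theta_k^2$ with $\theta_k^2$. Put $T^k=D\Pi(\hat Q^k)$ and choose $\varepsilon_k>0$. Take a sum $\tilde T^k$ of $R_k=\mathrm{kr}_{\varepsilon_k}(T^k)$ symmetric Kronecker products with $\|\tilde T^k-T^k\|\le\varepsilon_k$.

(S.3) Solve $\Phi(Y^k,\tilde T^k)\Delta Y=-\Theta(Y^k)$. Set $Y^{k+1}=Y^k+\Delta Y$ and $k:=k+1$, and go to (S.1).

## 2 Rank Analysis

Throughout this section $\ell=\log\kappa$ and $\sigma(u)=1/(1+e^{-u})$, so that $x/(x+y)=\sigma(\log x-\log y)$. Let $\zeta$ be a random variable with distribution function $\sigma$. It is symmetric, and its characteristic function is

$$\chi(\omega)=\frac{\pi\omega}{\sinh\pi\omega},\qquad 0<\chi(\omega)\le\frac1{\cosh(\pi\omega/2)}\le2e^{-\pi|\omega|/2}. \tag{5}$$

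We use the following published results.

**(A)** (Zolotarev; see [7, Section 3].) For $\kappa>1$ and $R\ge1$ there are $w_1,\dots,w_R\in[1,\kappa]$ such that $\psi(x)=\prod_{j=1}^R\frac{x-w_j}{x+w_j}$ satisfies

$$\max_{[1,\kappa]}\psi^2\le4\exp\big(-\pi^2R/\log(4\kappa)\big).$$

**(B)** (DeVore and Temlyakov [12].) Let $\phi$ be a trigonometric polynomial of degree at most $N$, and let $\|\phi\|_A$ be the sum of the moduli of its Fourier coefficients. For every $D>0$ there is a linear combination of at most $D$ exponentials whose uniform distance from $\phi$ is at most

$$C\|\phi\|_A\,D^{-1/2}\log^{1/2}(2+N/D).$$

The usual statement has $D$ an integer. The form above follows by rounding down, with the zero polynomial when $D<1$.

**(C)** (Matrix Hoeffding inequality, Tropp [13].) Let $Z_1,\dots,Z_R$ be independent, centered, self-adjoint operators on a space of dimension $d$, with $\|Z_r\|\le2$. Then

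$$\mathbb P\Big(\Big\|\sum_rZ_r\Big\|\ge t\Big)\le2d\,e^{-t^2/(32R)}.$$

The first lemma supplies the constant $\pi^{-2}$ in the lower bound.

**Lemma 1** Let $h>0$ and $\Gamma_{ij}=\sigma\big(h(i-j+\frac12)\big)$ for $1\le i,j\le p$. Then

$$s_p(\Gamma)\ge\frac{2\pi}{h}e^{-\pi^2/h}.$$

**Proof** Put $G(u)=\sigma(u+h/2)-\sigma(u-h/2)$. Since $\sigma(-u)=1-\sigma(u)$,

$$\Gamma+\Gamma^{\mathrm T}=J+\big(G(h(i-j))\big)_{i,j}.$$

The function $G$ is a Schwartz function. By (5), its Fourier transform is $2\pi\sin(h\omega/2)/\sinh\pi\omega$. Poisson summation shows that the symbol of the Toeplitz matrix above is the even function

$$\mathcal G(\vartheta)=\frac{2\pi}h\sin\frac\vartheta2\sum_{k\in\mathbf Z}\frac{(-1)^k}{\sinh\big(\pi(\vartheta+2\pi k)/h\big)}.$$

Let $0<\vartheta\le\pi$. The terms with $k=-1,-2,\dots$ alternate in sign, decrease in modulus and begin with a positive term. Their sum is therefore non-negative. The same holds for $k=0,1,\dots$, so the sum of those terms is at least the sum of the first two. Since $\sinh(a+b)\ge e^b\sinh a$ for $a,b\ge0$, we get

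$$\mathcal G(\vartheta)\ge\frac{2\pi}h\big(1-e^{-2\pi^2/h}\big)\frac{\sin(\vartheta/2)}{\sinh(\pi\vartheta/h)}.$$

Now $\sin(\vartheta/2)\ge\vartheta/\pi$ and $\sinh(\pi\vartheta/h)\le(\vartheta/\pi)\sinh(\pi^2/h)$. Hence

$$\mathcal G(\vartheta)\ge\frac{2\pi}h\cdot\frac{1-e^{-2\pi^2/h}}{\sinh(\pi^2/h)}=\frac{4\pi}he^{-\pi^2/h}.$$

The eigenvalues of a symmetric Toeplitz matrix are at least the minimum of its symbol, and $J\succeq0$. Thus $z^{\mathrm T}\Gamma z\ge(2\pi/h)e^{-\pi^2/h}$ for every unit vector $z$, which proves the lemma. ∎

**Lemma 2** There is an absolute constant $b_0>1$ with the following property. Let $0<\varepsilon\le1/4$ and $p\ge b_0\varepsilon^{-2}$. Let $\Gamma\in[0,1]^{p\times p}$ satisfy

$$|\Gamma_{ij}-\mathbf 1_{i>j}|\le e^{-2|i-j|}\qquad(i\ne j).$$

If $\tilde\Gamma$ is within $\varepsilon$ of $\Gamma$ in every entry, then $\operatorname{rank}\tilde\Gamma\ge c\,\varepsilon^{-2}\log^2(\varepsilon^2p)$.

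**Proof** Put $M=\lceil\varepsilon^{-2}\rceil$ and $b=\lfloor p/M\rfloor$. Restrict both matrices to the first $Mb$ indices, and divide these into $M$ consecutive blocks of length $b$. Let $\Gamma_0$ have entries one below the diagonal blocks and zero elsewhere. Then $\operatorname{rank}\Gamma_0\le M$.

At most $2dM$ ordered pairs with $|i-j|=d$ lie in different blocks. Therefore

$$\|\Gamma-\Gamma_0\|_F^2\le Mb^2+2M\sum_{d\ge1}de^{-4d}\le2Mb^2,$$

and so

$$\|\tilde\Gamma-\Gamma_0\|_F\le\varepsilon Mb+\sqrt{2M}\,b\le3\varepsilon Mb.$$

Let $V_{ij}=1/(i-j)$ for distinct indices in the same block, and $V_{ij}=0$ otherwise. Hilbert's inequality gives $\|V\|_2\le\pi$, and $\langle V,\Gamma_0\rangle=0$. For $i>j$ we have $\tilde\Gamma_{ij}-\tilde\Gamma_{ji}\ge1-2e^{-2}-2\varepsilon>1/5$. Consequently

$$\langle V,\tilde\Gamma-\Gamma_0\rangle\ge\frac M5\sum_{d=1}^{b-1}\frac{b-d}d\ge\frac{Mb}5\big(\log(b+1)-1\big).$$

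The left side is at most $\|V\|_2$ times the nuclear norm of $\tilde\Gamma-\Gamma_0$. It is therefore at most $3\pi\varepsilon Mb\,(\operatorname{rank}\tilde\Gamma+M)^{1/2}$. Since $M\le2\varepsilon^{-2}$ and $b+1\ge\varepsilon^2p/2$, for large $b_0$ we obtain

$$\operatorname{rank}\tilde\Gamma\ge\varepsilon^{-2}\left(\frac{\big(\log(\varepsilon^2p/2)-1\big)^2}{225\pi^2}-2\right)\ge c\,\varepsilon^{-2}\log^2(\varepsilon^2p).\qquad∎$$

**Lemma 3** If $\ell\ge2$ and $\ell^{-1/2}\le\varepsilon\le1$, then $\rho(\kappa,\varepsilon)\le C\varepsilon^{-2}\Lambda^3$, where $\Lambda=\log(2+\varepsilon^2\ell)$.

**Proof** Let $\eta$ be the $4\ell$-periodic function equal to one on $(0,2\ell)$ and to zero on $(-2\ell,0)$. Put $\phi(u)=\mathbb E\,\eta(u+\zeta)$. Since $\sigma(u)=\mathbb P(u+\zeta>0)$, for $|u|\le\ell$ we have

$$|\phi(u)-\sigma(u)|\le\mathbb P(|\zeta|\ge\ell)\le2e^{-\ell}\le\tfrac12\ell^{-1/2}\le\varepsilon/2. \tag{6}$$

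The Fourier series of $\eta$ and (5) give

$$\phi(u)=\frac12+\sum_{j\text{ odd}}c_j\sin\frac{\pi ju}{2\ell},\qquad 0<c_j=\frac2{\pi j}\chi\Big(\frac{\pi j}{2\ell}\Big)\le\frac2je^{-j/\ell}.$$

Put $M=\lceil\varepsilon^{-2}\rceil$ and $N=\lceil\ell\rceil\ge M$. Keep the constant term and the terms with $j\le M$. Let $\phi_0$ collect the terms with $M<j\le N$. For $i\ge1$, let $\phi_i$ collect those with $iN<j\le(i+1)N$. Then $\|\phi_0\|_A\le2\log(N/M)\le4\Lambda$ and $\|\phi_i\|_A\le2e^{-i}$. As $\Lambda>1$, we have $\|\phi_i\|_A\le4\Lambda e^{-i}$ for all $i\ge0$.

Let $D\ge\varepsilon^{-2}$, and apply (B) to $\phi_i$ with at most $2^{-i}D$ exponentials. Because

$$\log\big(2+(i+1)2^iN/D\big)\le3(i+1)\Lambda,$$

the total error is at most

$$C\Lambda^{3/2}D^{-1/2}\sum_{i\ge0}\sqrt{i+1}\,\big(\sqrt2/e\big)^i\le C\Lambda^{3/2}D^{-1/2}.$$

This is at most $\varepsilon/2$ when $D$ is a sufficiently large absolute multiple of $\varepsilon^{-2}\Lambda^3$.

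Taking real parts and using (6), we approximate $\sigma$ within $\varepsilon$ on $[-\ell,\ell]$ by a constant plus at most $M+2D$ sinusoids. A sinusoid in $\log x-\log y$ is a sum of two separable terms, so the lemma follows. ∎

We can now prove the main result. For the upper bound at high accuracy, we stop the rational approximation early and apply Lemma 3 to its remainder.

**Theorem 1** Let $\kappa\ge8$, $\ell=\log\kappa$ and $0<\varepsilon\le1/4$.

(1) If $\varepsilon^2\ell\le1$ and $\tau=\log\dfrac1{\varepsilon\sqrt\ell}$, then

$$\frac{\ell\,(\tau-1)}{\pi^2}-1\ \le\ K(\kappa,\varepsilon)\ \le\ \frac{(\ell+\log4)\,\tau}{\pi^2}+C\ell. \tag{7}$$

(2) If $\varepsilon^2\ell\ge1$, then

$$c\,\frac{\log^2(2+\varepsilon^2\ell)}{\varepsilon^2}\ \le\ K(\kappa,\varepsilon)\ \le\ C\,\frac{\log^3(2+\varepsilon^2\ell)}{\varepsilon^2}. \tag{8}$$

**Proof** The upper bound in (8) follows from Proposition 1 and Lemma 3.

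*Upper bound in (7).* Apply (A) with

$$R=\big\lceil\pi^{-2}(\ell+\log4)(\tau+\log4)\big\rceil,$$

so that $\psi^2\le e^{-\tau}=\varepsilon\sqrt\ell$ on $[1,\kappa]$. Let $\psi_j$ be the product of the first $j$ factors of $\psi$, with $\psi_0=1$. The identity

$$1-\frac{x-w}{x+w}\cdot\frac{y-w}{y+w}=\frac{2w(x+y)}{(x+w)(y+w)}$$

gives, by telescoping,

$$\frac x{x+y}=\sum_{j=1}^R\frac{2w_jx\,\psi_{j-1}(x)\psi_{j-1}(y)}{(x+w_j)(y+w_j)}+\psi(x)\psi(y)\,\frac x{x+y}. \tag{9}$$

The remainder in (9) is the original kernel times a separable factor of modulus at most $\varepsilon\sqrt\ell$. By Lemma 3, this kernel can be approximated within $\ell^{-1/2}$ by $C\ell$ separable terms. Substituting that approximation in the remainder gives $\rho(\kappa,\varepsilon)\le R+C\ell$. Proposition 1 completes the bound.

*Lower bound in (7).* This part of the proof is valid for every $\kappa>1$. Put $R=K(\kappa,\varepsilon)$ and $p=\lfloor\ell\tau/\pi^2\rfloor$. If $p\le R$ there is nothing to prove. Otherwise put $h=\ell/p$ and take

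$$x_i=e^{h(i-1/2)},\qquad y_j=e^{h(j-1)}\qquad(1\le i,j\le p)$$

in (4), each with multiplicity $4pR$. All these numbers lie in $[1,\kappa]$, and $\Gamma$ is the matrix of Lemma 1. That lemma and Proposition 2(b) yield

$$(p-R)\Big(\frac{2\pi p}\ell\Big)^2e^{-2\pi^2p/\ell}\le4p^2\varepsilon^2.$$

Hence

$$p-R\le\frac{\varepsilon^2\ell^2}{\pi^2}e^{2\tau}=\frac\ell{\pi^2},$$

which proves the bound.

*Lower bound in (8).* Apply the bound just proved with $\log\kappa=e^{-4}\varepsilon^{-2}$, for which $\tau=2$. Since $K\ge1$ and $K$ is non-decreasing in $\kappa$, we obtain

$$K(\kappa,\varepsilon)\ge\frac{\varepsilon^{-2}}{2\pi^2e^4}\qquad\text{whenever }\varepsilon^2\ell\ge e^{-4}. \tag{10}$$

This settles the range $1\le\varepsilon^2\ell\le2b_0$.

For $\varepsilon^2\ell>2b_0$, take $p=\lfloor\ell/2\rfloor+1$ and $x_i=y_i=e^{2(i-1)}$ in (4), each with multiplicity $4pK(\kappa,\varepsilon)$. Then $\Gamma_{ij}=\sigma(2(i-j))$ satisfies the assumptions of Lemma 2. That lemma and Proposition 2(a) give

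$$2K(\kappa,\varepsilon)\ge c\,\varepsilon^{-2}\log^2(\varepsilon^2\ell/2),$$

as required. ∎

**Corollary 1** Let $\kappa\ge8$ and $0<\varepsilon\le1/4$. Throughout the range $\varepsilon^2\ell\le1$, the number $K(\kappa,\varepsilon)$ is within absolute constant factors of $\ell\log\big(2+1/(\varepsilon^2\ell)\big)$. If $\kappa\to\infty$ and $\varepsilon^2\log\kappa\to0$, then

$$K(\kappa,\varepsilon)\sim\rho(\kappa,\varepsilon)\sim\frac{\log\kappa}{\pi^2}\,\log\frac1{\varepsilon\sqrt{\log\kappa}}.$$

**Proof** For the first assertion, the upper bound is in (7). For the lower bound, use (7) and $K\ge1$ when $\tau\ge2$, and use (10) when $\tau\le2$. The second assertion follows from (7), since the upper bound there was proved for $\rho$, and $\rho\ge K-1$. ∎

For example, let $\varepsilon=\ell^{-a}$ with fixed $a>1/2$. The ratio of the optimal number of products to the classical bound then tends to $1-1/(2a)$.

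We next drop the restriction on the spectrum. This covers the tensors at singular matrices, including the 0–1 tensors selected in [1]. It also covers their convex combinations, which need not be multipliers in any one basis.

**Theorem 2** Let $n\ge2$ and $L=\lceil\log_2n\rceil$.

(1) For all $Q\in S^n$, $T\in\partial_C\Pi(Q)$ and $\varepsilon>0$,

$$\mathrm{kr}_\varepsilon(T)\le1+32(2L+1)^2\varepsilon^{-2}\log\big(n(n+1)\big).$$

(2) If $n\ge4^8$, there is $T\in\partial_B\Pi(0)$ with a 0–1 multiplier such that

$$\mathrm{kr}_\varepsilon(T)\ge c\,\varepsilon^{-2}\log^2n\qquad\text{for all }n^{-1/8}\le\varepsilon\le1/4.$$

**Proof** (1) Let $\mathcal K$ be the convex hull of the products $A\otimes_SB$ with $A,B\in S^n$ and $\|A\|_2,\|B\|_2\le1$. It is compact, and its elements are self-adjoint with norm at most one. We claim that

$$\partial_C\Pi(Q)\subseteq(2L+1)\mathcal K. \tag{11}$$

By closedness and convexity, it suffices to treat $D\Pi(Q)$ for nonsingular $Q$. Denote the positive eigenvalues by $x_i$ and the negative ones by $-y_j$. Then

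$$\frac{x_i}{x_i+y_j}=\mathbb E\,\mathbf 1[x_ie^\zeta>y_j].$$

For fixed $\zeta$, label the at most $n$ distinct values among the $x_ie^\zeta$ and $y_j$ in increasing order by binary words of length $L$. For each binary word $s$ of length less than $L$, let $\xi(s)$ be an independent uniform random sign. Comparing two labels $u,v$ at their first differing digit gives

$$\mathbf 1[u>v]=\sum_{l=1}^L\mathbb E\Big[\big(\xi(u_1\cdots u_{l-1})\,u_l\big)\big(\xi(v_1\cdots v_{l-1})\,(1-v_l)\big)\Big].$$

Each factor in parentheses has modulus at most one. By the construction in Proposition 1, each of the $L$ summands contributes an element of $2\mathcal K$. The remaining term $P\otimes_SP$ lies in $\mathcal K$. Averaging over $\zeta$ proves (11).

Thus $T=(2L+1)\,\mathbb EZ$, where $Z$ is a random single product, self-adjoint and of norm at most one. Let $\tilde T$ be $2L+1$ times the mean of $R$ independent copies of $Z$. By (C),

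$$\mathbb P\big(\|\tilde T-T\|\ge\varepsilon\big)\le n(n+1)\exp\Big(-\frac{R\varepsilon^2}{32(2L+1)^2}\Big).$$

This is less than one as soon as $R>32(2L+1)^2\varepsilon^{-2}\log(n(n+1))$.

(2) Put $p=\lfloor n^{1/3}/2\rfloor$, and split $\mathbf R^n$ into $2p$ orthogonal subspaces of dimension at least $4p^2$. In (4), take

$$x_i=s^{2i-2p-2},\qquad y_j=s^{2j-2p-1},$$

and let $s\to\infty$. The matrices $Q$ tend to zero, and their tensors tend to $T=T_\Gamma$ with $\Gamma_{ij}=\mathbf 1_{i>j}$. So $T\in\partial_B\Pi(0)$.

Let $R=\mathrm{kr}_\varepsilon(T)\ge1$. Since $\varepsilon^{-2}\le n^{1/4}$, the assertion holds for bounded $n$ after decreasing $c$. It also holds if $R>p$, because $p\ge c\,n^{1/4}\log^2n$.

In the remaining case Proposition 2(a) applies, and $\varepsilon^2p\ge n^{1/12}/4\ge b_0$ for large $n$. Lemma 2 then gives $2R\ge c\,\varepsilon^{-2}\log^2n$. ∎

## 3 Convergence Analysis

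Let $Y^*$ solve (2), and put $Q^*=X^*-S^*$. We assume that $\Phi(Y^*,T)$ is nonsingular for every $T\in\partial_B\Pi(Q^*)$. This is condition (3) of [1, Corollary 1], and strict complementarity is not required. The convergence argument is the usual one for inexact Newton methods, while the bounds on $R_k$ come from Section 2.

**Theorem 3** Under this assumption, let $n\ge2$ and let $f,g$ have locally Lipschitz second derivatives. There are problem-dependent constants $\bar\varepsilon\in(0,1/4]$ and $\gamma>0$ with the following property. If $Y^0$ is sufficiently close to $Y^*$ and all $\varepsilon_k\le\bar\varepsilon$, then Algorithm 1 is well defined, it either stops at $Y^*$ or converges to $Y^*$, and

$$\|Y^{k+1}-Y^*\|\le\gamma\big(\varepsilon_k+\|Y^k-Y^*\|\big)\|Y^k-Y^*\|. \tag{12}$$

Moreover, with $\kappa_k=(1+\|Q^*\|_2)/\theta_k^2$, the following hold.

(1) If $\varepsilon_k=\varepsilon\le\bar\varepsilon$ is fixed, the convergence is at least linear, and

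$$R_k\le C\varepsilon^{-2}\min\big\{\log^3n,\ \log^3(2+\log\kappa_k)\big\}.$$

(2) If $\varepsilon_k=\theta_k$, the convergence is quadratic, and

$$R_k\le\big(2\pi^{-2}+o(1)\big)\log^2(1/\theta_k).$$

**Proof** Write $e_k=\|Y^k-Y^*\|$. In this proof the $O$-constants may depend on the problem. We have $\theta_k=O(e_k)$ and $\|\hat Q^k-Q^k\|_F\le2\sqrt n\,\theta_k^2$.

As $Y^k\to Y^*$, every cluster point of $T^k$ belongs to the compact set $\partial_B\Pi(Q^*)$. Hence the inverses of $\Phi(Y^k,\tilde T^k)$ are uniformly bounded when $e_k$ and $\bar\varepsilon$ are small.

The projection is strongly semismooth [14], so

$$\Pi(\hat Q^k)-\Pi(Q^*)-T^k(\hat Q^k-Q^*)=O\big(\|\hat Q^k-Q^*\|_F^2\big)=O(e_k^2).$$

Since $\Pi$ and $T^k$ are nonexpansive, replacing $\hat Q^k$ with $Q^k$ on the left changes the expression by $O(e_k^2)$. Taylor's formula for the smooth rows of (2) now gives

$$\Phi(Y^k,\tilde T^k)(Y^{k+1}-Y^*)=\big(0,\ 0,\ (\tilde T^k-T^k)(Q^k-Q^*)\big)+O(e_k^2). \tag{13}$$

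This proves (12). After shrinking $\bar\varepsilon$ and the neighborhood, each step at least halves the error. If $\theta_k=0$ in this neighborhood, the same estimate with $\Delta Y=0$ and $\tilde T^k=T^k\in\partial_B\Pi(Q^k)$ forces $Y^k=Y^*$.

Near $Y^*$ we have $\kappa_k\ge8$, and the condition number of $\hat Q^k$ is at most $\kappa_k$. So $R_k\le K(\kappa_k,\varepsilon_k)$. Corollary 1 gives $K\le C\varepsilon^{-2}$ when $\varepsilon^2\log\kappa\le1$. Together with (8) and Theorem 2(1), this proves (1). Assertion (2) follows from (12) and (7), because $\log\kappa_k=2\log(1/\theta_k)+O(1)$. ∎

Formula (13) also shows that the operator norm is the appropriate measure of accuracy. Suppose that $Q^*$ is nonsingular and that a fixed tensor $\tilde T$ is used, with $\Phi(Y^*,\tilde T)$ nonsingular. Let $Y^+$ be the result of one step from $Y$. Approaching $Y^*$ along $(H,0,0)$, where $H$ attains the norm of $\tilde T-D\Pi(Q^*)$, gives

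$$\limsup_{Y\to Y^*}\frac{\|Y^+-Y^*\|}{\|Y-Y^*\|}\ge\frac{\|\tilde T-D\Pi(Q^*)\|}{\|\Phi(Y^*,\tilde T)\|}.$$

## 4 Conclusion

We have determined the worst-case Kronecker rank of the Newton tensor up to absolute constants when $\varepsilon^2\log\kappa\le1$. We have also found its exact leading term as $\kappa\to\infty$ and $\varepsilon^2\log\kappa\to0$. At fixed accuracy the rank is polylogarithmic in $n$ for every spectrum, and doubly logarithmic in $\kappa$ for every order.

The exponent of the logarithm in (8) and in Theorem 2 remains between two and three. The same gap occurs for the triangular 0–1 matrix, where as far as we know it is still open. Our upper bounds are existence results with unoptimized constants, and we make no claim about practical running time.

## [References]

[1] Li C, Sun W. A nonsmooth Newton-type method for nonlinear semidefinite programming[J]. Journal of Nanjing Normal University: Natural Science, 2008, 31(2): 1-7.

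[2] Malick J, Sendov H S. Clarke generalized Jacobian of the projection onto the cone of positive semidefinite matrices[J]. Set-Valued Analysis, 2006, 14: 273-293.

[3] Todd M J, Toh K C, Tütüncü R H. On the Nesterov–Todd direction in semidefinite programming[J]. SIAM Journal on Optimization, 1998, 8: 769-796.

[4] Feng F, Ding C, Li X. A quadratically convergent semismooth Newton method for nonlinear semidefinite programming without generalized Jacobian regularity[J/OL]. arXiv:2402.13814.

[5] Im H, Jung W L, Torregrosa-Belén D, Wolkowicz H. Projection, degeneracy, and singularity degree for spectrahedra[J/OL]. arXiv:2407.06408.

[6] Grasedyck L. Existence and computation of low Kronecker-rank approximations for large linear systems of tensor product structure[J]. Computing, 2004, 72: 247-265.

[7] Beckermann B, Townsend A. On the singular values of matrices with displacement structure[J]. SIAM Journal on Matrix Analysis and Applications, 2017, 38: 1227-1248.

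[8] Oseledets I V. Lower bounds for separable approximations of the Hilbert kernel[J]. Sbornik: Mathematics, 2007, 198: 425-432.

[9] Alon N, Lee T, Shraibman A, Vempala S. The approximate rank of a matrix and its algorithmic applications[C]. Proceedings of the 45th ACM Symposium on Theory of Computing, 2013: 675-684.

[10] Kashin B S, Malykhin Yu V, Ryutin K S. Kolmogorov width and approximate rank[J]. Proceedings of the Steklov Institute of Mathematics, 2018, 303: 140-153.

[11] Kwapień S, Pełczyński A. The main triangle projection in matrix spaces and its applications[J]. Studia Mathematica, 1970, 34: 43-68.

[12] DeVore R A, Temlyakov V N. Nonlinear approximation by trigonometric sums[J]. Journal of Fourier Analysis and Applications, 1995, 2: 29-48.

[13] Tropp J A. User-friendly tail bounds for sums of random matrices[J]. Foundations of Computational Mathematics, 2012, 12: 389-434.

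[14] Sun D, Sun J. Semismooth matrix-valued functions[J]. Mathematics of Operations Research, 2002, 27: 150-169.
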